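\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\GU}{\mathrm{Gap}_{\mathrm{U}}}
\newcommand{\GL}{\mathrm{Gap}_{\mathrm{L}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cc}{\mathrm{c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}

\title{Fractional Subadditivity of Log-Determinants: Sharp Dimension-Free Stability and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
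\maketitle

\begin{abstract}
The logarithms of the principal minors of a positive definite matrix form a submodular function, which is therefore fractionally subadditive. Suppose that the fractional partition separates every two indices with weight at least $\sigma>0$, and that the gap in the inequality is $\varepsilon$. Jakhar \emph{et al.} (2025) showed, for every submodular function, that the dependence between one index and the rest is then at most $\varepsilon/\sigma$. We determine how far this bound extends for log-determinants. In every dimension, the dependence between any set of indices and its complement is at most $2\varepsilon/\sigma$, and so is a spectral distance from the matrix to the diagonal matrices. Examples built from the boundary map of a simplex show that the constant $2$ is best possible. For fractional partitions closed under complementation, the best constant is $1$. A second construction shows that no constant works if $\sigma$ is measured only across the given cut: for $n\times n$ matrices, the loss can be $\Omega(\sqrt{\log n}/\log\log n)$. For matroids representable over $\mathbb{C}$, we prove a stronger bound in terms of the harmonic mean of the upper and lower gaps, and show that it is attained. The bounds for arbitrary cuts do not follow from submodularity alone.
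\end{abstract}

\section{Introduction}
For a positive definite matrix $K$, the function $S\mapsto\ln|K(S)|$, where $|K(S)|$ is the principal minor indexed by $S$, is submodular. Up to scaling and a modular term, it is the differential entropy of a Gaussian vector. This connection yields short proofs of the inequalities of Hadamard, Fischer, and Sz\'asz~\cite{DemboCT91}, and Madiman and Tetali~\cite{MadimanT10} used it to obtain a determinantal inequality for every fractional partition.

Jakhar, Kurri, Chillara, and Prabhakaran~\cite{JakharKCP25} studied exact and approximate equality in fractional subadditivity. Suppose that every two indices are separated with weight at least $\sigma>0$. They proved that equality holds for $K$ only if $K$ is diagonal. Extending an entropy lemma of Ellis \emph{et al.}~\cite[Lemma~9]{EllisFKY16}, they also proved that a gap of $\varepsilon$ bounds the dependence between any one index and the rest by $\varepsilon/\sigma$. For a set $A$ of indices, summing this estimate gives $|A|\varepsilon/\sigma$, which can grow linearly with the dimension. Later work of the same authors treats conditional versions of the matrix inequalities~\cite{JakharKCP26a} and stability of the strong form of fractional subadditivity~\cite{JakharKCP26b}. A quadratic estimate for the Gaussian Brascamp--Lieb functional near its extremizers appears in~\cite{Ammari26}. We are not aware of a published bound for arbitrary cuts of a positive definite matrix that is linear in $\varepsilon/\sigma$ and free of the dimension.

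Here we prove such a bound and construct examples that mark its limits. The results are the following.
\begin{itemize}[leftmargin=*]
\item For positive definite matrices, the dependence across every cut is at most $2\varepsilon/\sigma$. It is at most $\varepsilon/\sigma$ if the fractional partition is closed under complementation. The same bounds hold for a spectral distance to the diagonal matrices (Theorem~\ref{thm:main}).
\item Both constants are optimal (Theorem~\ref{thm:sharp}). Thus, passing from single indices to arbitrary sets costs exactly a factor of $2$ in the worst case. The bound $\varepsilon/\sigma$ fails already for $6\times 6$ matrices (Example~\ref{ex:K4}).
\item For a single index, only the separation of that index from the others matters. We show that the analogous statement for sets fails by an unbounded factor, even for positive definite matrices (Theorem~\ref{thm:local}).
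\item For matroids representable over $\mathbb{C}$, the connectivity of every set is at most $1/\sigma$ times the harmonic mean of the upper and lower gaps. Equality holds for a sequence of simplicial matroids (Theorem~\ref{thm:matroid}).
\end{itemize}

Our upper bounds use a known strategy: rescale the coordinates, and then compare with a Frobenius norm. Such rescalings go back to Barthe~\cite{Barthe98} and Forster~\cite{Forster02}, and related comparisons between rank and Frobenius norm appear in~\cite{LubotzkyZ08,BarakDWY11}. Other borrowed ideas are credited where they are used.

\section{Preliminaries}
\textit{Notation}: We write $[1:n]=\{1,\dots,n\}$ and $A^{\cc}=[1:n]\setminus A$. For a matrix $M$, the determinant is $|M|$, the conjugate transpose is $M^*$, and the Frobenius norm is $\|M\|$. All set functions vanish on the empty set, and $f(S|T)=f(S\cup T)-f(T)$. Families of sets may contain repetitions.

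\begin{definition}[Fractional Partition and Separation]
Let $\cF$ be a family of subsets of $[1:n]$. A map $\gamma:\cF\to\mathbb{R}_+$ is a fractional partition if $\sum_{S\ni i}\gamma(S)=1$ for every $i$. It is complement-closed if $S$ and $S^{\cc}$ receive the same total weight for every $S$. We set
\begin{gather*}
d(i,j)=\sum_{S\in\cF:\,i\in S,\,j\notin S}\gamma(S),\\
\sigma=\min_{i\neq j}d(i,j),\qquad \sigma(A)=\min_{i\in A,\,j\notin A}d(i,j).
\end{gather*}
\end{definition}
Note that $d(i,j)=1-\sum_{S\supseteq\{i,j\}}\gamma(S)$ is symmetric.

\begin{definition}[Gaps and Connectivity]
For $f:2^{[1:n]}\to\mathbb{R}$ and a fractional partition $\gamma$, let
\begin{align*}
\GU(f)&=\sum_{S\in\cF}\gamma(S)f(S)-f([1:n]),\\
\GL(f)&=f([1:n])-\sum_{S\in\cF}\gamma(S)f(S|S^{\cc}),\\
\lambda_f(A)&=f(A)+f(A^{\cc})-f([1:n]).
\end{align*}
\end{definition}
When $f$ is entropy, $\lambda_f(A)$ is the mutual information across the cut $(A,A^{\cc})$. Adding a modular function to $f$ changes none of these three quantities. They are related by
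\begin{align}\label{eq:sum}
\GU(f)+\GL(f)=\sum_{S\in\cF}\gamma(S)\lambda_f(S).
\end{align}
If $\gamma$ is complement-closed, then its total weight is $2$ and the two gaps are equal.

\begin{theorem}[\!\!\cite{MadimanT10}]\label{thm:MT}
If $f$ is submodular, then both gaps are non-negative.
\end{theorem}

\begin{theorem}[\!\!{\cite[Theorem~3]{JakharKCP25}}]\label{thm:JKCP}
Let $f$ be submodular and $\sigma>0$. If either gap is at most $\varepsilon$, then $\lambda_f(\{i\})\leq\varepsilon/\sigma$ for all $i$.
\end{theorem}

Let $K$ be a positive definite real symmetric or complex Hermitian matrix whose rows and columns are divided, in the same way, into $n$ blocks. We write $K(S)$ for the principal submatrix formed by the blocks in $S$, and
\begin{align*}
f_K(S)=\ln|K(S)|.
\end{align*}
Blocks of size one give the usual principal minors, and all our examples are of this kind. Jacobi's identity $|K^{-1}(S)|=|K(S^{\cc})|/|K|$ shows that
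\begin{align}\label{eq:inverse}
\GL(f_K)=\GU(f_{K^{-1}}),\qquad \lambda_{f_K}=\lambda_{f_{K^{-1}}}.
\end{align}

Rank functions arise as limits. Let $G$ be the Gram matrix of vectors $v_1,\dots,v_n$, and let $r(S)$ be the dimension of the span of $\{v_i:i\in S\}$. Since $G(S)$ has exactly $|S|-r(S)$ zero eigenvalues,
\begin{align}\label{eq:limit}
\lim_{\eta\downarrow0}\frac{f_{G+\eta\Id}(S)}{\ln(1/\eta)}=r(S)-|S|.
\end{align}

\section{Stability Across Arbitrary Cuts}
We assume throughout that $n\geq2$, that the members of $\cF$ are non-empty proper subsets, and that $\sigma>0$. As in~\cite{JakharKCP25}, indices that are never separated can be merged into one block.

\begin{definition}[Distance to the Block-Diagonal Matrices]
For positive definite $K$, let
\begin{align}\label{eq:Psi}
\Psi(K)=\min_D\ \ln\left|\frac{D^*KD+(D^*KD)^{-1}}{2}\right|,
\end{align}
where $D$ ranges over the invertible block-diagonal matrices.
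\end{definition}
The quantity being minimized equals $\sum_l\ln\cosh(\ln\kappa_l)$, where the $\kappa_l$ are the eigenvalues of $D^*KD$. On each of its sublevel sets, the $\kappa_l$, and hence the singular values of $D$, are bounded away from $0$ and $\infty$. The minimum is therefore attained. We have $\Psi(K)=\Psi(K^{-1})\geq0$, and $\Psi(K)=0$ exactly when $K$ is block-diagonal.

\begin{theorem}\label{thm:main}
Let $K$ be positive definite, and let $\gamma$ be a fractional partition with $\sigma>0$. Write $\GU$ and $\GL$ for the gaps of $f_K$. Then, for every $A\subseteq[1:n]$,
\begin{align}
\lambda_{f_K}(A)&\leq\Psi(K)\leq\frac{2}{\sigma}\min\{\GU,\GL\},\label{eq:main1}\\
\lambda_{f_K}(A)&\leq\Psi(K)\leq\frac{\GU+\GL}{2\sigma}.\label{eq:main2}
\end{align}
In particular, $\lambda_{f_K}(A)\leq\GU/\sigma$ if $\gamma$ is complement-closed.
\end{theorem}

The proof, in Appendix~\ref{app:main}, bounds $f_K$ from below by a modular function plus the cut function of a weighted graph. The edge weights come from the matrices $e^{-sK}$, $s>0$. Once $K$ is rescaled to attain the minimum in \eqref{eq:Psi}, the total edge weight controls $\Psi(K)$.

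\begin{remark}
A zero gap forces $\Psi(K)=0$, which is the equality condition of \cite[Proposition~2]{JakharKCP25}. Theorem~\ref{thm:main} requires neither a small gap nor a bound on the condition number of $K$.
\end{remark}

In view of Theorem~\ref{thm:JKCP} and \eqref{eq:main2}, one might expect that the factor $2$ in \eqref{eq:main1} can be removed. The next theorem shows that it cannot be lowered at all.

\begin{theorem}\label{thm:sharp}
Let $k\geq1$ and $n=\binom{2k}{k}$. There are a fractional partition with $\sigma=1/k$, a set $A$, and real positive definite $n\times n$ matrices $K_\eta$, $\eta>0$, such that
\begin{align*}
\lim_{\eta\downarrow0}\frac{\sigma\,\lambda_{f_{K_\eta}}(A)}{\GU(f_{K_\eta})}=2-\frac1k.
\end{align*}
The inverses $K_\eta^{-1}$ give the same limit with $\GL$ in place of $\GU$. Moreover, equality holds throughout \eqref{eq:main2} for every $K$ when $n=2$, $A=\{1\}$, and $\gamma(\{1\})=\gamma(\{2\})=1$.
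\end{theorem}

The matrices are perturbed Gram matrices of the boundaries of the middle faces of a simplex. The underlying matroid is the simplicial matroid, whose bases are the higher-dimensional trees studied by Kalai~\cite{Kalai83}. Appendix~\ref{app:sharp} contains the proof. The case $k=2$ can be checked by hand.

\begin{example}[The Complete Graph on Four Vertices]\label{ex:K4}
Index the coordinates by the six edges $\{a,b\}$, $a<b$, of the complete graph on four vertices. Let $G$ be the Gram matrix of the vectors $e_a-e_b\in\mathbb{R}^4$, and let $K=G+\eta\Id$. Giving weight $1/2$ to each of the four triangles defines a fractional partition with $\sigma=1/2$. Each triangle has minor $\eta(3+\eta)^2$, and $|K|=\eta^3(4+\eta)^3$. Let $A$ be a path with three edges. Then $A^{\cc}$ is also such a path, and both minors tend to $4$ as $\eta\downarrow0$. Hence
\begin{align*}
\GU(f_K)/\sigma&=2\ln(1/\eta)+O(1),\\
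\lambda_{f_K}(A)&=3\ln(1/\eta)+O(1).
\end{align*}
\end{example}

The proof of Theorem~\ref{thm:JKCP} in~\cite{JakharKCP25} uses only the pairs that contain $i$, so it gives $\lambda_f(\{i\})\leq\varepsilon/\sigma(\{i\})$. This suggests replacing $\sigma$ by $\sigma(A)$ in our bound on $\lambda_{f_K}(A)$, perhaps with a larger constant. No such improvement is possible.

\begin{theorem}\label{thm:local}
There is a constant $c>0$ with the following property. For infinitely many $n$, there are a real positive definite $n\times n$ matrix $K$, a complement-closed fractional partition with $\sigma>0$, and a set $A$ with $\sigma(A)\geq1/4$, such that
\begin{align*}
\lambda_{f_K}(A)\geq c\,\frac{\sqrt{\ln n}}{\ln\ln n}\,\GU(f_K)>0.
\end{align*}
\end{theorem}

Thus a dimension-free bound across a cut has to use the separation of indices that lie on the same side. The construction, in Appendix~\ref{app:local}, starts from parity equations that are far from satisfiable but have no low-degree refutation. Converting such a system into a matrix of large rank with prescribed submatrices of small rank is an idea of Pitassi and Robere~\cite{PitassiR18}, who build on Razborov's rank method~\cite{Razborov90}. Our submatrices must come from bipartitions of all the indices, and we arrange this by using shifts of polynomials. We do not claim that the rate of growth in Theorem~\ref{thm:local} is optimal.

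\section{Implications for Entropy and Matroid Rank}
\subsection{Implications for Entropy}
The upper gap of entropy is called the $(\cF,\gamma)$-mutual information in~\cite{JakharKCP25}. For real Gaussian vectors with covariance $K$, differential entropy equals $f_K/2$ plus a modular function. Theorem~\ref{thm:main} therefore gives the following.

\begin{corollary}\label{cor:gauss}
Let $X_1,\dots,X_n$ be jointly Gaussian vectors with a non-singular joint covariance matrix, and let $\sigma>0$. For every $A\subseteq[1:n]$,
\begin{align*}
I(X_A;X_{A^{\cc}})\leq\frac{2}{\sigma}\,(\cF,\gamma)\text{-}MI(X_1;\cdots;X_n).
\end{align*}
No constant smaller than $2$ works for all $n$.
\end{corollary}

The Gaussian assumption cannot be dropped. The next example consists of standard facts about Reed--Muller codes~\cite{MacWilliamsS77}, and we include it only for comparison.

\begin{example}[Discrete Entropy]\label{ex:RM}
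Let $n=2^{2\ell+1}$, and let $X$ list the values of a uniformly random multilinear polynomial of degree at most $\ell$ on $\mathbb{F}_2^{2\ell+1}$. Then $H(X)=4^\ell$ bits. Give weight $1/(n-1)$ to each affine hyperplane. This fractional partition is complement-closed, with $\sigma=n/(2n-2)$. Each hyperplane has entropy $\sum_{j\leq\ell}\binom{2\ell}{j}$, so both gaps equal $\binom{2\ell}{\ell}$. A Hamming ball $A$ of radius $\ell$ determines $X$, and so does its complement, which is another such ball. Hence $I(X_A;X_{A^{\cc}})=4^\ell$, which exceeds the gaps by a factor of order $\sqrt{\ell}$.
\end{example}

\subsection{Implications for Matroid Rank Function}
The matroids with zero gap are identified in \cite[Corollary~4]{JakharKCP25}. By \eqref{eq:limit}, the bounds on $\lambda$ in Theorem~\ref{thm:main} pass to matroids representable over $\mathbb{C}$. For these matroids, they are consequences of one stronger inequality.

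\begin{theorem}\label{thm:matroid}
Let $r$ be the rank function of a matroid on $[1:n]$ that is representable over $\mathbb{C}$, and let $\gamma$ be a fractional partition with $\sigma>0$. For every $A\subseteq[1:n]$,
\begin{align}\label{eq:harmonic}
\sigma\,\lambda_r(A)\leq\frac{2\,\GU(r)\,\GL(r)}{\GU(r)+\GL(r)},
\end{align}
where the right side is read as $0$ if both gaps vanish. For each $k\geq1$, equality is attained by a matroid representable over $\mathbb{Q}$, with $\GL(r)=(2k-1)\GU(r)>0$.
\end{theorem}

We prove Theorem~\ref{thm:matroid} in Appendix~\ref{app:matroid}.

\begin{remark}
The entropy function in Example~\ref{ex:RM} is the rank function of a binary matroid, so some restriction on the field is needed. We do not know whether \eqref{eq:harmonic} holds with $f_K$ in place of $r$.
\end{remark}

\section{Applications}
\subsection{Approximating All Principal Minors}
A small gap certifies that $f_K$ is uniformly close to an explicit modular function.

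\begin{proposition}
Let $K$ be positive definite and $\sigma>0$, and suppose that either gap of $f_K$ is at most $\varepsilon$. Put $a_i=|K([1:i])|/|K([1:i-1])|$. Then, for all $A\subseteq[1:n]$,
\begin{align*}
\prod_{i\in A}a_i\leq|K(A)|\leq e^{2\varepsilon/\sigma}\prod_{i\in A}a_i.
\end{align*}
\end{proposition}
\begin{proof}
Let $g(A)=f_K(A)-\sum_{i\in A}\ln a_i$. The chain rule and submodularity give $g\geq0$. Since $g([1:n])=0$, we have $g(A)+g(A^{\cc})=\lambda_{f_K}(A)$, and \eqref{eq:main1} applies.
\end{proof}

\subsection{Determinantal Inequalities Beyond Submodularity}
For complement-closed $\gamma$, Theorem~\ref{thm:main} can be written as
\begin{align*}
\prod_{S\in\cF}|K(S)|^{\gamma(S)}\geq|K|^{1-\sigma}\bigl(|K(A)|\,|K(A^{\cc})|\bigr)^{\sigma}.
\end{align*}
By Fischer's inequality, the right side is at least $|K|$, so this refines \cite[Corollary~III]{MadimanT10} for such $\gamma$. For instance, index an $8\times8$ positive definite matrix by $\mathbb{F}_2^3$, and let $\cF$ consist of the $14$ affine planes, each with weight $1/7$. Then $\sigma=4/7$, and for every $A$,
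\begin{align*}
\prod_{S\in\cF}|K(S)|\geq|K|^3\,|K(A)|^4\,|K(A^{\cc})|^4.
\end{align*}
For Example~\ref{ex:RM} with $\ell=1$, the corresponding entropy inequality would read $42\geq44$. Hence this determinantal inequality cannot be deduced from linear inequalities that are valid for all discrete entropies. Bounds on ratios of principal minors that do not follow from submodularity were found earlier by Hall and Johnson~\cite{HallJ08}.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For a matrix $M$ with the block structure of $K$, let $M_{ij}$ be its $(i,j)$ block, and let $\cE(M)$ be its block-diagonal part. The map $\cE$ is an orthogonal projection for the Frobenius norm. For $S\subseteq[1:n]$, let $R_S$ be the diagonal matrix equal to $1$ on the blocks in $S$ and to $-1$ on the others. Up to the order of the blocks,
\begin{align}\label{eq:pinch}
K+R_SKR_S=2K(S)\oplus2K(S^{\cc}).
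\end{align}
For $i\neq j$, define
\begin{align*}
w_{ij}=\int_0^\infty\bigl\|(e^{-sK})_{ij}\bigr\|^2\,\frac{ds}{s}.
\end{align*}
The integral converges, since the block is $O(s)$ near $0$ and decays exponentially at infinity. Put $w(S)=\sum_{i\in S,j\notin S}w_{ij}$ and $W=\sum_{i\neq j}w_{ij}$, where the last sum is over ordered pairs.

\begin{lemma}\label{lem:cut}
Let $m(S)=\sum_{i\in S}\tr\,(\ln K)_{ii}$. For every non-empty proper subset $S$,
\begin{align}
f_K(S)-m(S)&\geq w(S),\label{eq:cut1}\\
\lambda_{f_K}(S)&\geq4w(S).\label{eq:cut2}
\end{align}
\end{lemma}
\begin{proof}
Apply the formula $\ln a=\int_0^\infty(e^{-2s}-e^{-2sa})\,ds/s$ to the matrices $K$, $K(S)$, and $K(S^{\cc})$. With $M=e^{-sK}$, it gives
\begin{align}
&f_K(S)-m(S)\nonumber\\
&\quad=\int_0^\infty\Bigl[\sum_{i\in S}\tr\,(M^2)_{ii}-\tr e^{-2sK(S)}\Bigr]\frac{ds}{s},\label{eq:int1}\\
&\lambda_{f_K}(S)=\int_0^\infty\Bigl[\tr M^2-\tr e^{-s(K+R_SKR_S)}\Bigr]\frac{ds}{s},\label{eq:int2}
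\end{align}
where \eqref{eq:int2} uses \eqref{eq:pinch}.

Let $u_l$ be an orthonormal eigenbasis of $K(S)$, extended by zeros outside $S$. The eigenvalues of $K(S)$ are $u_l^*Ku_l$, and Jensen's inequality gives $e^{-su_l^*Ku_l}\leq u_l^*Mu_l$. Therefore
\begin{align*}
\tr e^{-2sK(S)}&\leq\sum_l(u_l^*Mu_l)^2\leq\|M(S)\|^2\\
&=\sum_{i\in S}\tr\,(M^2)_{ii}-\sum_{i\in S,\,j\notin S}\|M_{ij}\|^2.
\end{align*}
Substituting this into \eqref{eq:int1} proves \eqref{eq:cut1}.

The Golden--Thompson inequality \cite[Section~IX.3]{Bhatia97} states that $\tr e^{Y+Z}\leq\tr(e^Ye^Z)$ for Hermitian $Y$ and $Z$. It yields
\begin{align*}
\tr e^{-s(K+R_SKR_S)}&\leq\tr(MR_SMR_S)\\
&=\tr M^2-4\sum_{i\in S,\,j\notin S}\|M_{ij}\|^2.
\end{align*}
Substituting this into \eqref{eq:int2} proves \eqref{eq:cut2}.
\end{proof}

Next we express $W$ through the Cayley transform $C=(K-\Id)(K+\Id)^{-1}$, whose eigenvalues lie in $(-1,1)$. For $k\geq0$, let $b_k=\|C^k-\cE(C^k)\|$. Note that $b_0=0$.

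\begin{lemma}\label{lem:series}
$W=\sum_{k\geq1}b_k^2/k$.
\end{lemma}
\begin{proof}
For $a,a'>0$, put $t=\frac{a-1}{a+1}$ and $t'=\frac{a'-1}{a'+1}$. Frullani's integral and the power series of the logarithm give
\begin{align}
&\int_0^\infty(e^{-sa}-e^{-sa'})^2\,\frac{ds}{s}=\ln\frac{(a+a')^2}{4aa'}\nonumber\\
&\quad=\ln\frac{(1-tt')^2}{(1-t^2)(1-t'^2)}=\sum_{k\geq1}\frac{(t^k-t'^k)^2}{k}.\label{eq:scalar}
\end{align}
Fix an off-diagonal matrix position, and let $\kappa_l$ be the eigenvalues of $K$. By the spectral theorem, there are numbers $c_l$ with $\sum_lc_l=0$ such that, for every real function $\varphi$, the entry of $\varphi(K)$ in this position is $\sum_lc_l\varphi(\kappa_l)$. Its squared modulus is
\begin{align*}
-\frac12\sum_{l,l'}c_l\overline{c_{l'}}\,\bigl(\varphi(\kappa_l)-\varphi(\kappa_{l'})\bigr)^2.
\end{align*}
Use this with $\varphi(a)=e^{-sa}$ and with $\varphi(a)=(\frac{a-1}{a+1})^k$. By \eqref{eq:scalar}, summing over the positions in block $(i,j)$ gives $w_{ij}=\sum_{k\geq1}\|(C^k)_{ij}\|^2/k$. Now sum over $i\neq j$.
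\end{proof}

\begin{lemma}\label{lem:scale}
If the minimum in \eqref{eq:Psi} is attained at $D=\Id$, then $\Psi(K)\leq2W$.
\end{lemma}
\begin{proof}
Let $\varphi(a)=\ln\frac{a+a^{-1}}{2}$. With $t=\frac{a-1}{a+1}$,
\begin{align}\label{eq:phi}
\varphi(a)=\ln\frac{1+t^2}{1-t^2}=2\sum_{k\text{ odd}}\frac{t^{2k}}{k},\quad a\varphi'(a)=\frac{2t}{1+t^2}.
\end{align}
Put $Q=K\varphi'(K)=2C(\Id+C^2)^{-1}$. Its operator norm is at most $1$. For Hermitian block-diagonal $Z$, the derivative of $\tr\varphi\bigl((\Id+hZ)K(\Id+hZ)\bigr)$ at $h=0$ is $2\tr(ZQ)$. It vanishes by minimality, so $\cE(Q)=0$.

Let $k$ be odd and $Y=C^{k-1}+C^{k+1}$, so that $2C^k=QY$. Since $\cE(Q\,\cE(Y))=\cE(Q)\cE(Y)=0$,
\begin{align*}
2\|\cE(C^k)\|&=\bigl\|\cE\bigl(Q(Y-\cE(Y))\bigr)\bigr\|\\
&\leq\|Y-\cE(Y)\|\leq b_{k-1}+b_{k+1}.
\end{align*}
As $2k=(k-1)+(k+1)$, the Cauchy--Schwarz inequality gives
\begin{align*}
\frac{2\|\cE(C^k)\|^2}{k}\leq\frac{(b_{k-1}+b_{k+1})^2}{2k}\leq\frac{b_{k-1}^2}{k-1}+\frac{b_{k+1}^2}{k+1},
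\end{align*}
where the first term on the right is omitted for $k=1$. Summing over odd $k$, we obtain
\begin{align}\label{eq:oddeven}
\sum_{k\text{ odd}}\frac{\|\cE(C^k)\|^2}{k}\leq\sum_{k\geq2\text{ even}}\frac{b_k^2}{k}.
\end{align}
Finally, $\tr C^{2k}=b_k^2+\|\cE(C^k)\|^2$. By \eqref{eq:phi}, \eqref{eq:oddeven}, and Lemma~\ref{lem:series},
\begin{align*}
\Psi(K)=2\sum_{k\text{ odd}}\frac{b_k^2+\|\cE(C^k)\|^2}{k}\leq2\sum_{k\geq1}\frac{b_k^2}{k}=2W,
\end{align*}
as required.
\end{proof}

We now prove the theorem. Replacing $K$ by $D^*KD$ preserves $\Psi$ and adds a modular function to $f_K$. We may therefore assume that the minimum in \eqref{eq:Psi} is attained at $D=\Id$.

The function $m$ in Lemma~\ref{lem:cut} is modular, and $m([1:n])=\ln|K|$. Hence $\GU=\sum_S\gamma(S)(f_K(S)-m(S))$. Also, because $w_{ij}\geq0$, Lemma~\ref{lem:scale} gives
\begin{align*}
\sum_{S\in\cF}\gamma(S)w(S)=\sum_{i\neq j}d(i,j)w_{ij}\geq\sigma W\geq\frac{\sigma}{2}\Psi(K).
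\end{align*}
Thus \eqref{eq:cut1} implies $\GU\geq\sigma\Psi(K)/2$. This holds for every positive definite matrix, so applying it to $K^{-1}$ and using \eqref{eq:inverse} gives $\GL\geq\sigma\Psi(K)/2$. Likewise, \eqref{eq:sum} and \eqref{eq:cut2} imply $\GU+\GL\geq2\sigma\Psi(K)$.

It remains to show that $\lambda_{f_K}(A)\leq\Psi(K)$. This is a Kantorovich-type estimate, for which we give a direct proof. Let $K'=R_AKR_A$, and form the rectangular matrices $U=[\,K\ \ \Id\,]$ and $V=[\,\Id\ \ K'\,]$. Then $UV^*=K+K'$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\begin{align*}
|K+K'|^2\leq|UU^*|\,|VV^*|=|\Id+K^2|^2.
\end{align*}
By \eqref{eq:pinch}, $|K(A)|\,|K(A^{\cc})|\leq|(\Id+K^2)/2|$. Dividing by $|K|$ and taking logarithms completes the proof.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Identify the $n$ indices with the $k$-element subsets of $[1:2k]$, whose elements we call vertices. To $x=\{a_1<\dots<a_k\}$, assign its boundary
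\begin{align*}
v_x=\partial e_x=\sum_{j=1}^k(-1)^{j-1}e_{x\setminus\{a_j\}},
\end{align*}
where the vectors $e_y$ are orthonormal. Let $r$ be the rank function of the $v_x$.

Let $V$ be a set of at least $k$ vertices, and fix $a\in V$. The vectors $v_x$ with $a\in x\subseteq V$ are independent, since among them only $v_x$ involves $e_{x\setminus\{a\}}$. They span every $v_y$ with $y\subseteq V$, since $\partial\partial e_{y\cup\{a\}}=0$ when $a\notin y$. Hence the $k$-subsets of $V$ have rank $\binom{|V|-1}{k-1}$. In particular, the total rank is
\begin{align*}
\rho=\binom{2k-1}{k-1}=\frac n2.
\end{align*}

For each vertex $a$, let $S_a=\{x:a\notin x\}$ and $\gamma(S_a)=1/k$. Each $x$ omits exactly $k$ vertices, so $\gamma$ is a fractional partition. We have $d(x,y)=|y\setminus x|/k$, and thus $\sigma=1/k$. By the preceding paragraph,
\begin{align*}
r(S_a)=\binom{2k-2}{k-1}=\frac{k\rho}{2k-1},\qquad r(S_a^{\cc})=\rho.
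\end{align*}
It follows that
\begin{align}\label{eq:simplexgaps}
\GU(r)=\frac{\rho}{2k-1},\qquad\GL(r)=\rho.
\end{align}

Permutations of the vertices preserve $r$ and act transitively on the indices. The image of a basis under a uniformly random permutation is therefore a basis that contains each index with probability $\rho/n=1/2$. This shows that $r(Y)\geq|Y|/2$ for every set $Y$ of indices. By Edmonds' theorem~\cite{Edmonds65}, a matroid with this property can be partitioned into two independent sets $A$ and $A^{\cc}$. Both are bases, because $n=2\rho$. Hence
\begin{align}\label{eq:simplexcut}
\sigma\lambda_r(A)=\frac{\rho}{k}=\Bigl(2-\frac1k\Bigr)\GU(r).
\end{align}
Let $G$ be the Gram matrix of the $v_x$, and let $K_\eta=G+\eta\Id$. The asserted limits follow from \eqref{eq:limit} and \eqref{eq:inverse}.

For the last assertion of the theorem, $\sigma=1$ and both gaps equal $\lambda_{f_K}(\{1\})$, so the two ends of \eqref{eq:main2} coincide.

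\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
We use the following form of the degree lower bound of Grigoriev~\cite{Grigoriev01} and Schoenebeck~\cite{Schoenebeck08} for random parity equations. Their result also gives a positivity property, which we do not need.

\begin{lemma}[\!\!\cite{Grigoriev01,Schoenebeck08}]\label{lem:xor}
There is $\alpha>0$ such that the following holds for all large $N$. There is a list of equations $\chi_e(z)=c_e$, $e\in[1:L]$, where $c_e\in\{-1,1\}$ and $\chi_e(z)=(-1)^{\sum_{j\in J_e}z_j}$ for a three-element set $J_e\subseteq[1:N]$, with two properties.
\begin{enumerate}[leftmargin=*]
\item Every $z\in\{0,1\}^N$ violates at least $L/3$ equations.
\item There is $p:\{0,1\}^N\to\mathbb{R}$ with $\sum_zp(z)=1$ and
\begin{align}\label{eq:design}
\sum_zp(z)\bigl(1-c_e\chi_e(z)\bigr)\prod_{j\in J}z_j=0
\end{align}
for every $e$ and every $J\subseteq[1:N]$ with $|J|<\alpha N$.
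\end{enumerate}
\end{lemma}

\emph{The vectors.} Let $N$ be large, $q=\lfloor\alpha\sqrt{N/\ln N}\rfloor$, and $\Omega=\{0,\dots,q-1\}^N$. By interpolation, identify $\mathbb{R}^\Omega$ with the space of real polynomials of degree less than $q$ in each of $N$ variables. On this space, let $\tau_j$ substitute $x_j+1$ for $x_j$. The operator $\Delta_j=\tau_j-\Id$ lowers total degree by at least one. For $z\in\{0,1\}^N$, put
\begin{align}\label{eq:expand}
\tau^z=\prod_{j=1}^N\tau_j^{z_j}=\sum_{J\subseteq[1:N]}\ \prod_{j\in J}z_j\Delta_j.
\end{align}
Define $T=\sum_zp(z)\tau^z$. By \eqref{eq:expand}, $T-\Id$ lowers total degree, so $T$ is invertible. We regard these operators as $\Omega\times\Omega$ matrices acting on vectors of values.

Let $r$ be the rank function of the $n=2q^N$ columns of $[\,\Id\ \ T\,]$. Let $A$ index the first $q^N$ columns and $B=A^{\cc}$ the others. Both are copies of $\Omega$ and both are bases, so
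\begin{align}\label{eq:lambdaA}
\lambda_r(A)=q^N.
\end{align}
Index the rows of $T$ by $A$ and its columns by $B$. For every set $S$, we have $r(S)=|A\cap S|+\rank T[A\setminus S,B\cap S]$, where the brackets specify a submatrix. Therefore
\begin{align}\label{eq:cutrank}
\lambda_r(S)={}&\rank T[A\setminus S,B\cap S]\nonumber\\
&+\rank T[A\cap S,B\setminus S].
\end{align}

\emph{The fractional partition.} The formula for $\chi_e$ makes sense on $\Omega$. Let
\begin{align*}
S_e=\{x\in A:\chi_e(x)=1\}\cup\{y\in B:\chi_e(y)=c_e\},
\end{align*}
and give weight $1/L$ to each of $S_e$ and $S_e^{\cc}$. The set $S_e$ separates $x\in A$ from $y\in B$ exactly when $(x+y)\bmod2$ violates equation $e$. Hence $\sigma(A)\geq1/3$.

\emph{The gap.} Fix $e$, and let $R$ be the diagonal matrix with entries $\chi_e(x)$, $x\in\Omega$. The matrix $T-c_eRTR$ equals $2T$ on the two submatrices in \eqref{eq:cutrank} for $S=S_e$, and it vanishes elsewhere. These submatrices share no rows or columns, so
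\begin{align*}
\lambda_r(S_e)=\rank(T-c_eRTR).
\end{align*}
Suppose that $x\in\Omega$ has $x_j<q-1$ for all $j\in J_e$. The matrix $\tau^z$ is a tensor product over the variables, so its $(x,y)$ entry is zero unless $y_j=x_j+z_j$ for all $j\in J_e$. In that case $\chi_e(x)\chi_e(y)=\chi_e(z)$. Thus $T-c_eRTR$ agrees with
\begin{align*}
T_e=\sum_zp(z)\bigl(1-c_e\chi_e(z)\bigr)\tau^z
\end{align*}
in all but at most $3q^{N-1}$ rows.

By \eqref{eq:design} and \eqref{eq:expand}, $T_e$ lowers total degree by at least $\alpha N$. Let $\mu=N(q-1)/2$. Then $T_e$ maps the polynomials of degree at most $\mu+\alpha N/2$ to polynomials of degree at most $\mu-\alpha N/2$. Its rank is therefore at most the number of monomials whose degree differs from $\mu$ by at least $\alpha N/2$. The degree of a uniformly random monomial is a sum of $N$ independent uniform variables on $\{0,\dots,q-1\}$. Hoeffding's inequality gives, for large $N$,
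\begin{align*}
\rank T_e\leq2q^N\exp\Bigl(-\frac{\alpha^2N}{2q^2}\Bigr)\leq\frac{2q^N}{\sqrt N}\leq q^{N-1}.
\end{align*}
Hence $\lambda_r(S_e)\leq4q^{N-1}$ for every $e$, and
\begin{align*}
\GU(r)=\frac1L\sum_{e=1}^L\lambda_r(S_e)\leq4q^{N-1}.
\end{align*}

\emph{The matrix.} To ensure $\sigma>0$, take a convex combination with the fractional partition that gives weight $1/n$ to every singleton and to its complement. If the latter enters with a sufficiently small positive coefficient, the result is complement-closed and satisfies $\sigma>0$, $\sigma(A)\geq1/4$, and $\GU(r)<5q^{N-1}$.

Let $G$ be the Gram matrix of the columns of $[\,\Id\ \ T\,]$. By \eqref{eq:limit} and \eqref{eq:lambdaA}, for small $\eta$ the matrix $K=G+\eta\Id$ satisfies $\lambda_{f_K}(A)>\frac q5\GU(f_K)$. In particular $\lambda_{f_K}(A)>0$, so the gap is positive by Theorem~\ref{thm:main}. Since $\ln n=\Theta(N\ln N)$, we have $q=\Theta(\sqrt{\ln n}/\ln\ln n)$, and the theorem follows.

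\section{Proof of Theorem~\ref{thm:matroid}}\label{app:matroid}
We may assume that the total rank $\rho$ is positive. Represent the matroid by the columns of a complex $\rho\times n$ matrix $V$. For $t\in\mathbb{R}^n$, obtain $V_t$ by multiplying column $i$ by $e^{t_i/2}$, and let $P=V_t^*(V_tV_t^*)^{-1}V_t$. This is an orthogonal projection with $\rank P(S)=r(S)$ for all $S$. Put $x_i=P_{ii}$ and $x(S)=\sum_{i\in S}x_i$, so that $x([1:n])=\rho$.

Fix $S\in\cF$, and let $Y$ be the submatrix of $P$ with rows $S$ and columns $S^{\cc}$. The identity $P^2=P$ gives
\begin{gather*}
YY^*=P(S)-P(S)^2,\quad Y^*Y=P(S^{\cc})-P(S^{\cc})^2,\\
P(S)Y=Y(\Id-P(S^{\cc})).
\end{gather*}
Thus, for $0<\mu<1$, the map $Y^*$ is a bijection from the $\mu$-eigenspace of $P(S)$ to the $(1-\mu)$-eigenspace of $P(S^{\cc})$. Summing over the eigenvalues $\mu\in(0,1)$ of $P(S)$, with multiplicity, we get
\begin{gather*}
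r(S)-x(S)=\sum_\mu(1-\mu),\quad r(S^{\cc})-x(S^{\cc})=\sum_\mu\mu,\\
\|Y\|^2=\sum_\mu\mu(1-\mu).
\end{gather*}
For real $\theta$, we have $\theta^2(1-\mu)+(1-\theta)^2\mu-\mu(1-\mu)=(\theta-\mu)^2$. Consequently,
\begin{align*}
\theta^2\bigl(r(S)-x(S)\bigr)+(1-\theta)^2\bigl(r(S^{\cc})-x(S^{\cc})\bigr)\geq\|Y\|^2.
\end{align*}
Multiplying by $\gamma(S)$ and summing over $\cF$ gives
\begin{align}
&\theta^2\,\GU(r)+(1-\theta)^2\,\GL(r)\nonumber\\
&\quad\geq\sigma\sum_{i\neq j}P_{ij}\overline{P_{ij}}=\sigma\sum_{i=1}^nx_i(1-x_i).\label{eq:theta}
\end{align}

We now choose $t$ as in~\cite{Barthe98,Forster02}. Take bases $B_1,B_2$ with $|B_1\cap A|=r(A)$ and $|B_2\cap A^{\cc}|=r(A^{\cc})$. Then $|B_1\cap A|-|B_2\cap A|=\lambda_r(A)$, so their symmetric difference has at least $2\lambda_r(A)$ elements. The average $y$ of their indicator vectors therefore satisfies $\sum_iy_i(1-y_i)\geq\lambda_r(A)/2$.

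By the Cauchy--Binet formula, $|V_tV_t^*|$ is a sum of positive multiples of $\exp(\sum_{i\in B}t_i)$, one for each basis $B$. The terms for $B_1$ and $B_2$ show that the smooth function
\begin{align*}
t\mapsto\ln|V_tV_t^*|-\sum_{i=1}^ny_it_i
\end{align*}
is bounded below. Its gradient, which is $x-y$, therefore takes arbitrarily small values. The left side of \eqref{eq:theta} does not depend on $t$, so
\begin{align*}
\theta^2\,\GU(r)+(1-\theta)^2\,\GL(r)\geq\frac{\sigma}{2}\lambda_r(A).
\end{align*}
Minimizing over $\theta$ proves \eqref{eq:harmonic}.

For the matroid, the fractional partition, and the set $A$ of Appendix~\ref{app:sharp}, equations \eqref{eq:simplexgaps} and \eqref{eq:simplexcut} show that both sides of \eqref{eq:harmonic} equal $\rho/k$.

\end{document}
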